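# Least Squares for Convex Sets with Hausdorff Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a convex set from noisy evaluations of its support function is a basic shape-constrained regression problem with a well-developed $L_2$ theory. The natural geometric loss, however, is the Hausdorff distance. Existing guarantees for least squares in this loss are converted from $L_2$ bounds at a polynomial cost. We determine the correct rates for $n$ uniformly random directions in $\mathbb R^d$ and Gaussian noise. The minimax rate is $n^{-1/(d+1)}$ for every $d\ge2$, with no logarithmic factor. The ordinary least squares estimator attains it for $d\le4$, and up to a logarithm for $d=5$. For $d\le5$ it is also optimal up to a logarithm at each individual convex set, without smoothness or curvature assumptions. For $d\ge6$ its worst-case rate is exactly $n^{-2/(3(d-1))}$, and the cube attains this slower rate.

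## 1 INTRODUCTION

The support function of a compact convex set records how far the set extends in each direction. Noisy evaluations of it arise in tomography, tactile sensing and laser radar (Prince and Willsky, 1990; Gardner et al., 2006). They also arise when a learner observes the optimal values of linear objectives over an unknown feasible set. The standard way to recover the set is least squares, which has no tuning parameters and can be computed by quadratic programming.

In $L_2$ distance between support functions, this problem is well understood. The minimax rate is $n^{-2/(d+3)}$ (Guntuboyina, 2012). Least squares attains it for $d\le4$ (Gardner et al., 2006) and misses it for $d\ge6$ (Kur et al., 2020). But an $L_2$ bound describes only typical directions. To place every point of the estimate near the true set, or to predict the value of every linear objective, we need the Hausdorff distance, which is the supremum distance between support functions.

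Much less is known in this loss. Gardner et al. (2006) derive Hausdorff bounds from their $L_2$ bounds through an interpolation inequality of Vitale (1985). The survey of Brunel (2018), following Guntuboyina (2012), describes these bounds as very loose and lists the optimal Hausdorff rate as unsolved.

In this paper we find the optimal rate and determine when least squares achieves it. The worst-case results are as follows.

| Dimension | Converted from $L_2$ | Least squares (Theorems 3, 4) | Minimax (Theorem 5) |
|---|---|---|---|
| $d\le4$ | $n^{-4/((d+1)(d+3))}$ | $n^{-1/(d+1)}$ | $n^{-1/(d+1)}$ |
| $d=5$ | $n^{-1/12}$, up to logarithms | at most $n^{-1/6}(\log n)^{1/3}$ | $n^{-1/6}$ |
| $d\ge6$ | $n^{-2/(d^2-1)}$ | $n^{-2/(3(d-1))}$ | $n^{-1/(d+1)}$ |

In three dimensions, for example, the guarantee improves from $n^{-1/6}$ to $n^{-1/4}$. We also prove that for $d\le5$ least squares adapts to the difficulty of each individual set (Theorem 2). Up to a logarithm, the last column follows from ordinary smoothing of Lipschitz functions and a two-point argument. The main work lies in analyzing least squares and in removing that logarithm. Both rest on one deterministic theorem, which turns first-order optimality into a Hausdorff bound.

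### 1.1 Related Work

**Estimation from support functions.** Gardner et al. (2006) use deterministic, well-spread directions, while we use the random design also studied by Guntuboyina (2012). For planar sets, Cai et al. (2018) construct a different estimator that is optimal at each direction for each set. Our benchmark for individual sets is the same kind of two-point risk, following Donoho and Liu (1991) and Cai and Low (2015).

**Uniform error of least squares.** Dümbgen et al. (2004) obtain uniform rates for univariate concave regression, and Schmidt-Hieber and Zamolodtchikov (2024) do so for univariate Lipschitz regression. Both perturb the estimator locally, and we follow this strategy. A recent work titled *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* is cited in arXiv:2612.45956; we have not seen its text. Our lower bound uses the mechanism behind the $L_2$ suboptimality results of Kur et al. (2020, 2024): curved functions can fit more noise than nearly affine ones.

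**Tools from convex geometry.** Our cells are functional versions of Macbeath regions, and the covering argument is classical (Ewald et al., 1970; Bárány and Larman, 1988). Centered caps appear in the same literature and in Caffarelli (1992). Counting small regions through a dual correspondence is in the spirit of Arya et al. (2022). The iteration in Theorem 1 is of the type introduced by De Giorgi (1957).

### 1.2 Overview of Paper

Section 2 defines the model, and Section 3 explains why conversion from $L_2$ is lossy. Section 4 gives the deterministic tools, which Section 5 applies to least squares. Section 6 concludes. Proofs are in Appendix A. Appendix B applies the same tools to a binned estimator, which gives the minimax rate in every dimension.

### 1.3 Notation

Let $d\ge2$ and $m=d-1$. We write $B$ for the closed unit ball of $\mathbb R^d$, $S$ for the unit sphere and $\mu$ for the uniform probability measure on $S$. We set $\mu(f)=\int f\,d\mu$, and take $\|\cdot\|_2$ and $\|\cdot\|_\infty$ on $(S,\mu)$. For a vector, $|x|$ is its Euclidean norm. For a set, $|Q|$ is its volume, taken in dimension $m$ for subsets of a hyperplane. The norm with unit ball $Q$ is $\|\cdot\|_Q$.

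Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may change from line to line. They depend only on $d$ in deterministic statements, and only on $d$ and the noise level elsewhere.

## 2 SUPPORT FUNCTION SETTING

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$.

**Definition 1 (Support function).** For $K\in\mathcal K$ and $u\in\mathbb R^d$, let $h_K(u)=\max_{p\in K}p\cdot u$. The Hausdorff distance is $d_H(K,L)=\|h_K-h_L\|_\infty$.

Support functions are convex and positively homogeneous, hence subadditive. Homogeneity lets us pass between integrals over $S$ and integrals over a ball of fixed radius, at the cost of a constant factor.

**Assumption 1 (Observations).** The unknown set $K\in\mathcal K$ satisfies $K\subset B$. We observe $(U_i,Y_i)$ for $i\le n$, where
$$Y_i=h_K(U_i)+\xi_i .$$
The $U_i\sim\mu$ and $\xi_i\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$ is fixed.

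We write $P_n$ for the empirical average and abbreviate $h_K$ to $h$.

## 3 LIMITATIONS OF EXISTING HAUSDORFF BOUNDS

The best possible conversion from $L_2$ error to Hausdorff error is described by the following function.

**Definition 2 (Interpolation modulus).** For $\delta>0$, let
$$\omega_K(\delta)=\sup\{d_H(K,L):L\in\mathcal K,\ \|h_L-h_K\|_2\le\delta\}.$$

Taking $L=K+\delta B$ shows that $\omega_K(\delta)\ge\delta$. Taking Minkowski combinations of $K$ and $L$ shows that $\omega_K(t\delta)\le t\,\omega_K(\delta)$ for $t\ge1$. Vitale's inequality gives $\omega_K(\delta)\lesssim\delta^{2/(d+1)}$ for $K\subset B$ and $\delta\le1$.

The existing analysis evaluates this modulus at the $L_2$ error of the estimator, which is $n^{-2/(d+3)}$ when $d\le4$. The natural lower bound evaluates it at the much smaller value $n^{-1/2}$.

**Lemma 1.** Let $R_n(K)=\sup_{L\in\mathcal K}\inf_{\tilde K}\max_{K'\in\{K,L\}}\mathbb E_{K'}\,d_H(\tilde K,K')$, where the infimum is over all estimators. Then $R_n(K)\gtrsim\omega_K(n^{-1/2})$.

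This is Le Cam's two-point bound, because the Kullback–Leibler divergence between the two experiments is $n\|h_K-h_L\|_2^2/(2\sigma^2)$.

The gap arises because conversion allows the error made over the whole sphere to be concentrated at one place. Ruling this out requires local comparisons, and convexity makes these difficult. Lowering a support function in one direction can force it to change in distant directions.

## 4 ERROR BOUNDS IN HAUSDORFF DISTANCE

We first divide the sphere into cells on which $h_K$ is nearly linear. We then show that it suffices to control the noise separately on each cell.

### 4.1 Using Cells Adapted to the Set

**Definition 3 (Region of near-linearity).** For $x\in\mathbb R^d$ and $\varepsilon>0$, let
$$\Delta_x(z)=h(x+z)+h(x-z)-2h(x),\qquad Q_\varepsilon(x)=\{z:|z|\le\tfrac12,\ \Delta_x(z)\le\varepsilon\}.$$

This is a symmetric convex body, and it contains $\pm x/2$ when $x\in S$. Its volume controls interpolation at $K$.

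**Lemma 2.** If $d_H(K,L)=\varepsilon>0$, then $\|h_L-h_K\|_2^2\gtrsim\varepsilon^2\inf_{u\in S}|Q_\varepsilon(u)|$.

We record three examples, with $K\subset B$, $\delta\le1$, $u\in S$ and $\bar\varepsilon=\min(\varepsilon,1)$.

- **Any set.** Since $\Delta_u(z)\le2|z|$, we have $|Q_\varepsilon(u)|\gtrsim\bar\varepsilon^{\,m}$. This recovers $\omega_K(\delta)\lesssim\delta^{2/(d+1)}$.
- **A Minkowski summand of $B$.** Here $\Delta_u(z)\le|z|^2$, so $|Q_\varepsilon(u)|\gtrsim\bar\varepsilon^{\,m/2}$ and $\omega_K(\delta)\lesssim\delta^{4/(d+3)}$.
- **A set in a $k$-dimensional subspace.** Here $h$ depends on only $k$ coordinates, so $|Q_\varepsilon(u)|\gtrsim\bar\varepsilon^{\,k}$ and $\omega_K(\delta)\lesssim\delta^{2/(k+2)}$.

**Lemma 3 (Cells).** For each $K\in\mathcal K$ and $\varepsilon>0$ there are finitely many points $u_j\in S$, with $Q_j=Q_\varepsilon(u_j)$, and a Borel partition $(S_j)$ of $S$ such that:

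(a) $S_j\subset u_j+Q_j/4$ and $\mu(S_j)\lesssim|Q_j|$.

(b) No point lies in more than $C$ of the sets $u_j+Q_j/2$. For $x\in u_j+Q_j/2$ we have $|Q_\varepsilon(x)|\asymp|Q_j|$.

(c) If $\varepsilon>\omega_K(\delta)$, then $|Q_j|\gtrsim(\delta/\omega_K(\delta))^2$.

(d) If $K\subset B$ and $\varepsilon\le1$, then $|Q_j|\gtrsim\varepsilon^m$ and $\sum_j(\varepsilon^m/|Q_j|)^{2d}\lesssim1$.

We call these the cells of $K$ at level $\varepsilon$. Part (d) says that few cells have volume near $\varepsilon^m$, which is why the worst-case rate needs no logarithm from a union bound. When $K\subset B$ and $\varepsilon\ge1$, every $Q_\varepsilon(x)$ equals $B/2$, and we use the same cells at all these levels.

### 4.2 Using Local Perturbations

For a function $v$, let $J(v)$ be the set of $j$ such that $v$ is not identically zero on $S_j$. Put $\kappa=1/(2d)$.

**Theorem 1 (Localization).** There is $\theta_0>0$, depending only on $d$, with the following property. Let $K,\hat K\in\mathcal K$ and $e=h_{\hat K}-h_K$, and suppose $\varepsilon/2<\|e\|_\infty\le\varepsilon$. Take the cells of $K$ at level $\varepsilon$, and let $0<V\le\min_j|Q_j|$ and $\theta>0$. Suppose that for every $L\in\mathcal K$ with $d_H(L,\hat K)\le2\varepsilon$, the function $v=h_{\hat K}-h_L$ satisfies
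$$\mu(ev)\le\theta\varepsilon\,\mu(|v|)+\theta\varepsilon^2\sum_{j\in J(v)}|Q_j|\Big(\frac V{|Q_j|}\Big)^{\kappa}.\tag{1}$$
Then $\theta\ge\theta_0$.

Inequality (1) is the first-order condition for a least squares fit. Its first term allows for bias and its second for noise. The theorem says that an error of order $\varepsilon$ is impossible when both are small relative to $\varepsilon$.

The proof uses two perturbations. If $\hat K$ misses part of $K$ by a substantial distance, we add one point and take the convex hull. Otherwise $\hat K$ protrudes from $K$, and we cut it with a half-space. A cut can change the support function on many cells, but this forces most of the affected region to lie in large cells, where the noise is weaker. Iterating over the depth of the cut makes this precise.

One immediate consequence is that $L_2$ projection onto support functions is stable in supremum norm. If $h_{\hat K}$ is the projection of a bounded function $f$, then $d_H(\hat K,K)\lesssim\|f-h_K\|_\infty$ for every $K\in\mathcal K$.

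## 5 CASE STUDY: LEAST SQUARES

### 5.1 Least Squares Estimator

A least squares estimator (LSE) is any
$$\hat K\in\arg\min_{L\in\mathcal K}\sum_{i=1}^n(Y_i-h_L(U_i))^2 .$$
Minimizers exist, because the attainable vectors of fitted values form a polyhedral cone. They need not be unique, and our results hold for all of them simultaneously.

For $e=h_{\hat K}-h$ and $v=h_{\hat K}-h_L$ with any $L\in\mathcal K$, first-order optimality gives
$$P_n(ev)\le P_n(\xi v).\tag{2}$$

To obtain (1) from (2), let $\mathcal V_j$ be the class of functions $(g-g')\mathbf 1_{S_j}$, where $g,g'$ are support functions bounded in absolute value by $6$ on $u_j+Q_j$. Define
$$Z_j=\frac1{|Q_j|}\Big(\sup_{f\in\mathcal V_j}|P_n(\xi f)|+\sup_{f,f'\in\mathcal V_j}|(P_n-\mu)(ff')|\Big)$$
and
$$\psi(N)=\begin{cases}N^{-1/2},&d\le4,\\ N^{-1/2}(1+\log N),&d=5,\\ N^{-2/m},&d\ge6.\end{cases}$$

**Lemma 4.** Let $N=n|Q_j|$ and $1\le t\le N$. With probability at least $1-3\exp(-t)$,
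$$Z_j\lesssim\psi(N)+\sqrt{t/N}.$$

### 5.2 Bound for Individual Sets

**Theorem 2.** Let Assumption 1 hold. Put $\delta_n=\sqrt{(\log n)/n}$ if $d\le4$, and $\delta_n=(\log n)/\sqrt n$ if $d=5$. For $n\ge C$, with probability at least $1-n^{-2}$, every LSE satisfies
$$d_H(\hat K,K)\lesssim\omega_K(\delta_n).$$

By Lemma 1, this is within a factor of order $\sqrt{\log n}$ of the benchmark $R_n(K)$ when $d\le4$, and within a factor of order $\log n$ when $d=5$. The constants do not depend on $K$. For $d\le4$, the examples in Section 4.1 give the rate $((\log n)/n)^{2/(d+3)}$ for summands of the ball and $((\log n)/n)^{1/(k+2)}$ for sets in a $k$-dimensional subspace.

### 5.3 Bounds for the Worst Case

Define
$$r_n=\begin{cases}n^{-1/(d+1)},&d\le4,\\ n^{-1/6}(\log n)^{1/3},&d=5,\\ n^{-2/(3(d-1))},&d\ge6.\end{cases}$$

**Theorem 3.** Let Assumption 1 hold, with $n\ge2$ and $Cr_n\le\varepsilon\le1$. With probability at least $1-C\exp(-cn\varepsilon^{d+1})$, every LSE satisfies $d_H(\hat K,K)\le\varepsilon$.

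For $d\le4$ this matches the minimax rate of Theorem 5. For $d\ge6$ it is polynomially slower, and the next result shows that it cannot be improved.

**Theorem 4.** Let $d\ge6$ and $K=[-d^{-1/2},d^{-1/2}]^d$. For each fixed $0<\delta<1/2$, with probability at least $1-C\delta-o(1)$, every LSE satisfies
$$d_H(\hat K,K)>\delta\,n^{-2/(3(d-1))}.$$

Thus least squares is minimax optimal in Hausdorff distance, up to logarithms, if and only if $d\le5$. In higher dimensions the failure occurs at a single set that does not depend on $n$.

### 5.4 Discussion of Implementation

The cells appear only in the analysis. An LSE can be computed as in Gardner and Kiderlen (2009). One minimizes $\sum_i(Y_i-p_i\cdot U_i)^2$ over $p_1,\dots,p_n\in\mathbb R^d$, subject to $p_k\cdot U_i\le p_i\cdot U_i$ for all $i,k$, and returns the convex hull of the $p_i$. This uses neither $\sigma$ nor a bound on the size of $K$.

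## 6 Conclusion

We determined the minimax Hausdorff rate for learning a convex set from noisy support function values in random directions. Least squares attains it for $d\le4$, adapts to every set up to a logarithm for $d\le5$, and has the slower worst-case rate $n^{-2/(3(d-1))}$ for $d\ge6$. We have not determined the exact logarithmic factor for least squares when $d=5$, and our statistical results do not cover deterministic directions.

## A PROOFS

We use three classical facts.

**(F1)** If a convex body $\Gamma\subset\mathbb R^d$ has centroid $g$, then $g-(x-g)/d\in\Gamma$ for every $x\in\Gamma$ (Minkowski).

**(F2)** Let $D\subset\mathbb R^m$ be a symmetric convex body. The restrictions to $D/2$ of convex functions $D\to[-1,1]$ have supremum-norm metric entropy at most $C\rho^{-m/2}$ at each scale $\rho\le1$. This is Bronshtein's (1976) bound for bounded Lipschitz convex functions, applied after putting $D$ in John's position.

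**(F3)** Suppose a class is bounded by $C$ and satisfies this entropy bound. Its Gaussian and Rademacher sums over any $N\ge1$ fixed points have expected absolute supremum $\lesssim N\psi(N)$. This follows from Dudley's entropy integral, truncated at $\rho=N^{-2/m}$.

We also use Gaussian concentration and the Bousquet, Efron–Stein and Sudakov–Fernique inequalities (see Boucheron et al., 2013).

When the level is fixed, we write $Q(x)=Q_\varepsilon(x)$. For each $x$, let $\ell_x\le h$ be a linear function with $\ell_x(x)=h(x)$. Definition 3 and convexity give
$$0\le h-\ell_x\le\lambda\varepsilon\quad\text{on }x+\lambda Q(x),\qquad0\le\lambda\le1.\tag{3}$$

### A.1 Proof of Lemma 2

Choose $u\in S$ with $|h_L(u)-h(u)|=\varepsilon$. By (3), the convex functions $h-\ell_u$ and $h_L-\ell_u$ are bounded in absolute value by $3\varepsilon$ on $u+Q(u)$. On $u+\lambda Q(u)$, each therefore differs from its value at $u$ by at most $6\lambda\varepsilon$. Hence $|h_L-h|\ge\varepsilon/2$ on $u+Q(u)/24$. Integrating the square over $2B$ proves the lemma. ∎

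### A.2 Proof of Lemma 3

**Comparing nearby regions.** We claim that
$$x'\in x+Q(x)/2\quad\Longrightarrow\quad Q(x)/4\subset Q(x')\subset4Q(x).\tag{4}$$
Let $g=h-\ell_x$. If $z\in Q(x)$, then (3) gives $\Delta_{x'}(z/2)\le2\varepsilon$, so $z/4\in Q(x')$.

Conversely, let $z\in Q(x')$ and $x''=2x-x'$. Both $g(x')$ and $g(x'')$ are at most $\varepsilon/2$. Since $x\pm z/2$ is the midpoint of $x'\pm z$ and $x''$,
$$\Delta_x(z/2)\le\tfrac12\big(g(x'+z)+g(x'-z)\big)+g(x'')\le\tfrac32\varepsilon .$$
Thus $z/4\in Q(x)$, which proves (4).

**Parts (a) and (b).** Choose a maximal family $u_j\in S$ such that the sets $u_j+Q_j/100$ are disjoint. It is finite, because every $Q(u)$ contains a common ball.

For any $u\in S$, the set $u+Q(u)/100$ meets some $u_j+Q_j/100$. Applying (4) at a common point gives $Q(u)\subset16Q_j$, so $u\in u_j+Q_j/4$. Assign each $u$ to the first $j$ with $u\in u_j+Q_j/4$. This defines $S_j$.

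Since $u_j/2\in Q_j$, the set $\{tu:u\in S_j,\ 3/4\le t\le1\}$ lies in $u_j+Q_j$. This proves $\mu(S_j)\lesssim|Q_j|$.

If $x\in u_j+Q_j/2$, then (4) gives $|Q_j|\asymp|Q(x)|$ and $u_j+Q_j/100\subset x+3Q(x)$. Disjointness bounds the number of such $j$ by a constant.

**A centered cap.** Fix $u\in S$. Choose $p$ to minimize the coercive function
$$p\mapsto\int_B(p\cdot w-h(w))_+\,dw$$
on the hyperplane $p\cdot u=h(u)+\varepsilon$. Put $W(w)=p\cdot w-h(w)$ and $\Gamma=\{w\in B:W(w)\ge0\}$.

The function $W$ is concave with $W(u)=\varepsilon>0$. Hence $\Gamma$ is a convex body, $W>0$ in its interior, and the zero set of $W$ has measure zero. The objective has gradient $\int_\Gamma w\,dw$, so optimality says that the centroid of $\Gamma$ is $g=\tau u$ for some $\tau$. We have $0<\tau\le1$, because $W(g)>0$, $W(0)=0$ and $W(-u)\le-\varepsilon$.

By (F1) and concavity, $W(x)\le(d+1)W(g)$ for $x\in\Gamma$. Next, if $z\in(\Gamma-g)/d$, then $g\pm z\in\Gamma$, so
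$$\Delta_g(z)=2W(g)-W(g+z)-W(g-z)\le2\tau\varepsilon.$$
Homogeneity gives $\Delta_u(z/\tau)\le2\varepsilon$, and therefore $z/2\in Q(u)$. We have shown that
$$W(u)=\varepsilon,\qquad \max_SW\le(d+1)\varepsilon,\qquad\mu(W>0)\asymp|\Gamma|\lesssim|Q(u)|.\tag{5}$$

**Part (c).** The set $L=\operatorname{conv}(K\cup\{p\})$ satisfies $h_L-h=W_+$. Since $d_H(K,L)\ge\varepsilon>\omega_K(\delta)$, the number $t=\delta/\|W_+\|_2$ is less than one. Applying Definition 2 to $(1-t)K+tL$ gives
$$\frac{\delta}{\omega_K(\delta)}\le\frac{\|W_+\|_2}{\|W_+\|_\infty}\le\mu(W>0)^{1/2}.$$
Now apply (5) with $u=u_j$.

**Part (d).** Each $Q_j$ contains $\varepsilon B/2$ and $\pm u_j/2$. Hence $|Q_j|\gtrsim\varepsilon^m$, and the centers are $\varepsilon/100$-separated. By dyadic summation, it suffices to show that for every $k\ge1$ at most $Ck^{2d-1}$ indices satisfy $|Q_j|\le k\varepsilon^m$.

For such an index, let $p_j,W_j,\Gamma_j$ be the objects constructed above at $u_j$. By (5), $|p_j|\le d+2$, so $W_j$ is $(d+3)$-Lipschitz. Thus $\Gamma_j$ contains the origin and a ball of radius $c\varepsilon$ about $u_j/2$. If it also contains a point at distance $\rho$ from the line $\mathbb Ru_j$, then it contains a simplex of volume $c\rho\varepsilon^{d-2}$. By (5), this forces $\rho\le C_1k\varepsilon$.

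Take $u\in S$ with $3C_1k\varepsilon\le|u-u_j|\le1$, and put $\lambda=3C_1k\varepsilon/|u-u_j|$. The point $u_j+\lambda(u-u_j)\in B$ is farther than $C_1k\varepsilon$ from $\mathbb Ru_j$, so $W_j$ is negative there. Concavity gives
$$W_j(u_j)-W_j(u)\ge\frac\varepsilon\lambda=\frac{|u-u_j|}{3C_1k}.$$

Now suppose that two such indices satisfy $3C_1k\varepsilon\le|u_i-u_j|\le1$. Adding the two resulting inequalities yields
$$(p_i-p_j)\cdot(u_i-u_j)\gtrsim|u_i-u_j|/k,$$
so $|p_i-p_j|\ge c/k$.

Divide $S$ into $O(1)$ pieces of diameter at most one, and $(d+2)B$ into $O(k^d)$ pieces of diameter less than $c/k$. Indices whose $u_j$ and $p_j$ fall in the same pair of pieces have centers within $3C_1k\varepsilon$ of each other, so there are $O(k^m)$ of them. The total is $O(k^{2d-1})$. ∎

### A.3 Proof of Theorem 1

Divide all sets in $\mathcal K$ by $\varepsilon$. This leaves the cells unchanged and lets us assume $\varepsilon=1$. Write $\hat h=h_{\hat K}$, so that $|e(x)|\le|x|$ on $\mathbb R^d$. Set $c_0=2^{-d-4}$.

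We begin with a local estimate. Let $g(x)=\hat h(x)-p\cdot x$. Suppose that $g(x)\ge-|x|$ everywhere and that $g(x_j)\le0$ at some $x_j\in S_j$. Then
$$g\le32\lambda\quad\text{on }x_j+\lambda Q_j,\qquad0\le\lambda\le\tfrac14.\tag{6}$$
To see this, take $z\in Q_j/4$, so that $x_j\pm z\in u_j+Q_j/2\subset\frac54B$. The second difference at $x_j$ with increment $z$ is at most $1$ for $h$, by (3), and at most $5$ for $e$. Hence
$$g(x_j+z)\le6+2g(x_j)-g(x_j-z)\le8.$$
Convexity gives (6).

**Case 1: $e(a)\le-c_0$ for some $a\in S$.**

Choose $p\in K$ with $p\cdot a=h(a)$, and put $W(x)=p\cdot x-\hat h(x)$. Then $W\le-e$ and $W(a)\ge c_0$. The set $L=\operatorname{conv}(\hat K\cup\{p\})$ is admissible in (1), with $v=-W_+$. Since $ev\ge W_+^2$ and $|v|\le1$ on $S$, inequality (1) and Lemma 3(a) give
$$\mu(W_+^2)\lesssim\theta\sum_{j\in J(v)}|Q_j|.$$

For each $j\in J(v)$ choose $x_j\in S_j$ with $W(x_j)>0$, and let $\Omega=\bigcup_{j\in J(v)}(x_j+c_0Q_j/64)$. Applying (6) to $-W$ gives $W\ge-c_0/2$ on $\Omega$. By superadditivity, $W\ge c_0/2$ on $\Omega+a\subset3B$. Lemma 3(b) now gives
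$$\mu(W_+^2)\gtrsim|\Omega|\gtrsim\sum_{j\in J(v)}|Q_j|.$$
The sum is positive because $W(a)>0$. Hence $\theta\gtrsim1$.

**Case 2: $e>-c_0$ on $S$.**

Now $e(a)>1/2$ for some $a\in S$. For $0\le s\le1/4$, define
$$\hat K_s=\{p\in\hat K:p\cdot a\le\hat h(a)-s\},\qquad v_s=\hat h-h_{\hat K_s}\ge0.$$
Every point of $K$ is within $c_0$ of some $p\in\hat K$, and this $p$ satisfies $p\cdot a\le h(a)+c_0<\hat h(a)-1/4$. Therefore $\hat K_s$ is nonempty and $\hat K\subset K+B\subset\hat K_s+2B$. So $\hat K_s$ is admissible in (1). Lagrange duality gives
$$v_s(x)=\sup_{t\ge0}\big\{\hat h(x)-\hat h(x-ta)-t(\hat h(a)-s)\big\}.\tag{7}$$

*Step 1: the cut is correlated with the error.* We show that
$$\mu(ev_s)\ge c_0\,\mu(v_s).\tag{8}$$

Fix a unit vector $y\perp a$, and let $f(t)=\hat h(y+ta)$. Its right derivative $f'$ is nondecreasing. It tends to $\hat h(a)$ at $+\infty$ and to $\min_{p\in\hat K}p\cdot a<\hat h(a)-1/4$ at $-\infty$. Thus $\tau_q=\inf\{t:f'(t)>\hat h(a)-q\}$ is finite for $0<q\le1/4$. By (7),
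$$v_s(y+ta)=\int_{-\infty}^t\big(f'(t')-\hat h(a)+s\big)_+\,dt'=\int_0^s(t-\tau_q)_+\,dq.$$
On the half-circle $u=y\sin\varphi+a\cos\varphi$, $0<\varphi<\pi$, this reads $v_s(u)=\int_0^sw_q(\varphi)\,dq$, where $w_q=(\cos\varphi-\tau_q\sin\varphi)_+$.

Fix $q$. Write $w=w_q$ and $\tau_q=\cot\varphi_0$ with $0<\varphi_0<\pi$. Then $w=\sin(\varphi_0-\varphi)/\sin\varphi_0$ for $\varphi<\varphi_0$, and $w=0$ otherwise. Where $w>0$, the definition of $\tau_q$ and subadditivity give
$$\hat h(u)-\hat h(u-wa)\ge w(\hat h(a)-q),\qquad h(u)-h(u-wa)\le w\,h(a).$$
Subtracting, we obtain
$$e(u)\ge e(u-wa)+w/4\ge-c_0(1+w)+w/4\ge w/8-c_0.$$

Let $\nu(d\varphi)=\sin^{d-2}\varphi\,d\varphi$. By concavity of the sine, $w\ge1/2$ on $[0,\varphi_0/2]$ and $\nu[0,\varphi_0/2]\ge2^{1-d}\nu[0,\varphi_0]$. Hence $\nu(w)\ge2^{-d}\nu[0,\varphi_0]$, and Cauchy–Schwarz gives $\nu(w^2)\ge2^{-d}\nu(w)$. Therefore
$$\nu(ew)\ge(2^{-d-3}-c_0)\,\nu(w)=c_0\,\nu(w).$$
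Integrating over $q$ and $y$ proves (8).

We may assume $\theta\le c_0/2$. Then (1) and (8) imply
$$\mu(v_s)\lesssim\theta F(s),\qquad F(s)=\sum_{j\in J(v_s)}|Q_j|\,(V/|Q_j|)^\kappa.\tag{9}$$

*Step 2: a deeper cut has large mass.* Fix $0<s<s+\eta\le1/4$. For each $j\in J(v_s)$, choose $x_j\in S_j$ with $v_s(x_j)>0$, and $p_j\in\hat K$ with $p_j\cdot x_j=\hat h(x_j)$. Then $p_j\notin\hat K_s$, so $p_j\cdot a\ge\hat h(a)-s$. Let
$$\Omega=\bigcup_{j\in J(v_s)}(x_j+\eta Q_j/64)\subset\tfrac54B,$$
and let $\Pi$ be its orthogonal projection onto $a^\perp$.

For $x\in x_j+\eta Q_j/64$, estimate (6) gives $\hat h(x)-p_j\cdot x\le\eta/2$. By (7), for $t\ge1$,
$$v_{s+\eta}(x+ta)\ge p_j\cdot(x+ta)-\hat h(x)-t(\hat h(a)-s-\eta)\ge\eta/2.$$
Above each point of $\Pi$ there is thus a unit segment in $4B$ on which $v_{s+\eta}\ge\eta/2$. Hence
$$\mu(v_{s+\eta})\gtrsim\eta|\Pi|.\tag{10}$$

The same calculation applies with $s=0$, $\eta=1/8$ and the single point $x_j=a$, where $S_j$ is the cell containing $a$. It gives $v_{1/8}\ge1/16$ on $2a+Q_j/512$, so
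$$\mu(v_{1/8})\gtrsim V.\tag{11}$$

*Step 3: a widely spread cut meets large cells.* Let $x\in x_j+\eta Q_j/64$ and $0<t\le3$. The function $g(x')=\hat h(x')-p_j\cdot x'$ is nonnegative and sublinear, with $g(x)\le1$ and $g(a)\le1/4$. For $z\in Q(a)$, the second difference of $\hat h$ at $a$ with increment $z$ is at most $6$, so $g(a\pm z)\le7$. Therefore, for $|\alpha|\le1$,
$$0\le g\big(x+ta\pm(\alpha x+tz)\big)\le(1\pm\alpha)g(x)+t\,g(a\pm z)\le23.$$

All these points lie in $7B$, where $e$ is bounded. Hence $\Delta_{x+ta}(\alpha x+tz)\le C$, and so
$$Q(x+ta)\supset c\big([-x,x]+tQ(a)\big).$$

Every chord of $Q(a)$ parallel to $x$ has length at most $2|x|/\|x\|_{Q(a)}$. It follows that $|Q(a)+[-x,x]|\ge|Q(a)|\,\|x\|_{Q(a)}$. Let $D$ and $y$ be the projections of $Q(a)$ and $x$ onto $a^\perp$. Since $\|y\|_D\le\|x\|_{Q(a)}$, we conclude that
$$|Q(x+ta)|\gtrsim t^d\,|Q(a)|\,\|y\|_D.\tag{12}$$

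Lemma 3(b) gives
$$F(s)\lesssim\eta^{-d}\int_\Omega(V/|Q(x')|)^\kappa\,dx'.$$
On each line parallel to $a$ that meets $\Omega$, apply (12) with $x$ the lowest point of $\Omega$ on that line. Since $d\kappa=1/2$, the integral over $t\in(0,3]$ converges. Thus
$$F(s)\lesssim\eta^{-d}\Big(\frac V{|Q(a)|}\Big)^\kappa\int_\Pi\|y\|_D^{-\kappa}\,dy.$$

Among sets of volume $|\Pi|$, the last integral is largest for a dilate of $D$. It is therefore $\lesssim|D|^\gamma|\Pi|^{1-\gamma}$, where $\gamma=\kappa/m\le\kappa$. We have $|D|\lesssim|Q(a)|$ because $\pm a/2\in Q(a)$, and $V\lesssim|Q(a)|$ by Lemma 3(a,b). Hence
$$F(s)\lesssim\eta^{-d}\,V^\gamma|\Pi|^{1-\gamma}.\tag{13}$$

*Step 4: iteration.* Put $X(s)=\mu(v_s)/V\le2/V$. Combining (9), (10) and (13) gives
$$X(s)\le C\theta\,\eta^{-d-1}X(s+\eta)^{1-\gamma}.$$
Apply this along $s_k=1/4-2^{-k-3}$. Since $X$ is bounded,
$$X(1/8)\le\prod_{k\ge0}\big(C\theta\,2^{(d+1)(k+4)}\big)^{(1-\gamma)^k}\lesssim\theta^{1/\gamma}.$$
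By (11), $X(1/8)\gtrsim1$. Hence $\theta\gtrsim1$ in this case too. ∎

### A.4 Proof of Lemma 4

Let $D_j=Q_j\cap u_j^\perp$, and write $u\in S_j$ as $u_j+z$ with $z\in Q_j/4$. Then $u\cdot u_j=1-|z|^2/2\ge127/128$, and
$$u=(u\cdot u_j)(u_j+y),\qquad y=\frac{z+|z|^2u_j/2}{u\cdot u_j}\in u_j^\perp.$$
Since $\|u_j\|_{Q_j}\le2$, we have $\|y\|_{Q_j}\le(\frac14+\frac1{64})\frac{128}{127}<\frac12$.

By homogeneity, a support function on $S_j$ is therefore determined by its restriction to $u_j+D_j/2$. By (F2), the class $\mathcal V_j$ has entropy $\lesssim\rho^{-m/2}$. It is bounded by $12$, so the class of products $ff'$ satisfies the same entropy bound.

Let $n'$ be the number of design points in $S_j$. By Lemma 3(a), $\mathbb En'\lesssim N$. A Chernoff bound gives $n'\lesssim N$ with probability at least $1-\exp(-N)$.

Given the design, $n\sup_f|P_n(\xi f)|$ has mean $\lesssim(N+n')\psi(N)$ by (F3). It is a $12\sqrt{n'}$-Lipschitz function of the noise. By Gaussian concentration, it is $\lesssim N\psi(N)+\sqrt{Nt}$ with probability at least $1-2\exp(-t)$.

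By symmetrization and (F3), $n\sup_{f,f'}|(P_n-\mu)(ff')|$ has mean $\lesssim N\psi(N)$. Its summands are bounded and have total variance $\lesssim N$. By Bousquet's inequality, it is $\lesssim N\psi(N)+\sqrt{Nt}+t$ with probability at least $1-\exp(-t)$. Divide both bounds by $N$ and use $t\le N$. ∎

### A.5 Proof of Theorem 2

We first state a consequence of Theorem 1 that holds in every dimension. Suppose an LSE satisfies $\varepsilon/2<\|e\|_\infty\le\varepsilon$, and let $d_H(L,\hat K)\le2\varepsilon$. For each $L'\in\{K,\hat K,L\}$, estimate (3) shows that the support function $(h_{L'}-\ell_{u_j})/\varepsilon$ is bounded in absolute value by $6$ on $u_j+Q_j$. Hence $e\mathbf 1_{S_j}/\varepsilon$ and $v\mathbf 1_{S_j}/\varepsilon$ belong to $\mathcal V_j$. By (2),
$$\mu(ev)\le P_n(\xi v)+(\mu-P_n)(ev)\le(\varepsilon+\varepsilon^2)\sum_{j\in J(v)}|Q_j|Z_j.$$
By Theorem 1, no LSE has error in $(\varepsilon/2,\varepsilon]$ if, for some $0<V\le\min_j|Q_j|$,
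$$(1+1/\varepsilon)\max_jZ_j\,(|Q_j|/V)^\kappa<\theta_0.\tag{14}$$

Now let $d\le5$ and $\omega=\omega_K(\delta_n)$. Then $\delta_n\le\omega\lesssim\delta_n^{2/(d+1)}$, so $\omega\to0$ uniformly in $K$. Consider the levels $\varepsilon=2^kA\omega$ for $k\ge1$, where $A\ge1$ is a constant to be chosen. Levels $\varepsilon\ge1$ share their cells, and $Z_j$ depends only on the cell. So there are only $O(\log n)$ families of cells to control.

By Lemma 3(c), we may take $V=c(\delta_n/\omega)^2$ for every family. By Lemma 3(b), each family has $O(1/V)=O(n)$ cells. For large $n$ we also have $nV\ge4\log n$.

Apply Lemma 4 with $t=4\log n$ and take a union bound. With probability at least $1-n^{-2}$, all these cells satisfy
$$Z_j\lesssim\frac{\delta_n}{\sqrt{|Q_j|}}\lesssim\omega\,(V/|Q_j|)^{1/2}.$$
The left side of (14) is then $\lesssim\omega+1/A$ at every level. For large $A$ and $n$ it is below $\theta_0$. Hence every LSE has error at most $A\omega$. ∎

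### A.6 Proof of Theorem 3

Fix a level $\varepsilon'$ with $\bar\varepsilon=\min(\varepsilon',1)\ge Ar_n$. By Lemma 3(d), we may take $V=c\bar\varepsilon^{\,m}$, and the ratios $k_j=|Q_j|/V\ge1$ satisfy $\sum_jk_j^{-2d}\lesssim1$. Set
$$t=\beta n\bar\varepsilon^{\,d+1},\qquad t_j=t+2d\log k_j,$$
where $\beta>0$ is a small constant. For $A$ large in terms of $\beta$, we have $1\le t\le nV$ and $2d\le nV$. Hence $1\le t_j\le nVk_j=n|Q_j|$.

Apply Lemma 4 to each cell with parameter $t_j$. The total failure probability is at most $3\sum_j\exp(-t_j)\lesssim\exp(-t)$. Outside this event,
$$Z_j\lesssim\psi(nVk_j)+\sqrt{\frac{t+2d\log k_j}{nVk_j}}\lesssim\Big(\psi(nV)+\sqrt{\frac t{nV}}\Big)k_j^{-\kappa}\lesssim\big(r_n+\sqrt\beta\,\bar\varepsilon\big)k_j^{-\kappa}.$$
The second step uses $\kappa<\min(1/2,2/m)$. The third uses $\psi(nr_n^m)\lesssim r_n$, which follows from the definition of $r_n$.

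The left side of (14) is thus $\lesssim1/A+\sqrt\beta$. Choose $\beta$ small and then $A$ large so that (14) holds.

Finally, take a union bound over the levels $\varepsilon'=2^k\varepsilon$, $k\ge1$, counting all levels $\varepsilon'\ge1$ once. The failure probabilities sum to $\lesssim\exp(-\beta n\varepsilon^{d+1})$. ∎

### A.7 Proof of Theorem 4

Put $b=d^{-1/2}$, $r=n^{-2/(3m)}$, $\lambda=n^{-1/m}$ and $N=nr^m=n^{1/3}$. Then $\lambda^2=r^3$ and $N^{-2/m}=r$. Write $u=(u',u_d)$, let $a$ be the last coordinate vector, and take $n$ large. The cube has support function $h(u)=b\|u\|_1$.

**A thin ellipsoid.** Let $A=\operatorname{diag}(b/2,\dots,b/2,r)$ and $E=ba+AB$, so that $h_E(u)=bu_d+|Au|$. Define
$$T=\{u\in S:u_d>0,\ \max_{k<d}|u_k|\le8ru_d/b\},\qquad T_0=\{u\in S:|u-a|\le r/4\}\subset T.$$
We have
$$h_E(u)-h(u)\le r|u_d|-b|u'|/2-b(|u_d|-u_d).$$
Hence $h_E-h\le r$ on $S$, and $h_E-h\le-r$ on $S\setminus T$. On $T_0$ we have $h_E-h\ge ru_d-|u'|\ge r/2$.

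**Fitting isolated observations.** Call $U_i$ isolated if no other design point lies within distance $\lambda$ of it. The number of isolated points in $T_0$ has mean $\asymp N$. Resampling one design point changes this number by $O(1)$, and does so with probability $O(r^m)$. By Efron–Stein, its variance is $O(N)$.

Let $I$ index the isolated points in $T_0$ with $\xi_i>0$. Since the noise is independent of the design, with probability $1-o(1)$,
$$\sum_{i\in I}\xi_i\gtrsim N.\tag{15}$$

Let $w_k=AU_k/|AU_k|$. For $i\in I$ we have $|AU_i|\asymp r$, and the last coordinate of $w_i$ exceeds $0.9$. The map $w=Au/|Au|$ satisfies $u'/u_d=(2r/b)\,w'/w_d$. Consequently, $|w_k-w_i|\le1/2$ implies $|U_k-U_i|\lesssim r|w_k-w_i|$.

Isolation now gives $|w_k-w_i|\gtrsim\lambda/r=\sqrt r$ for $i\in I$ and $k\ne i$. Thus $w_i\cdot w_k\le1-\tau$, where $\tau=cr$. For $i\in I$, define
$$p_i=ba+(1+\tau)Aw_i.$$
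Then $p_i\cdot U_i=h_E(U_i)+\tau|AU_i|$, while $p_i\cdot U_k\le h_E(U_k)$ for $k\ne i$.

Suppose some LSE satisfies $\|e\|_\infty\le\delta r$. Let $L=\operatorname{conv}(\hat K\cup E\cup\{p_i:i\in I\})$. Since $h_E>\hat h$ on $T_0$,
$$(h_L-\hat h)(U_k)=(h_E-\hat h)_+(U_k)+\tau|AU_k|\,\mathbf 1\{k\in I\}.$$
These values lie in $[0,Cr]$ and vanish when $U_k\notin T$. Let $n_T$ be the number of design points in $T$. Inequality (2) gives
$$cr^2\sum_{i\in I}\xi_i\le C\delta r^2n_T+|G_0|+G_1,\tag{16}$$
where
$$G_0=\sum_k\xi_k(h_E-h)_+(U_k),\qquad G_1=\sup_g\sum_k\xi_k\big[(h_E-h)_+-(h_E-g)_+\big](U_k)\ge0.$$
The supremum is over support functions $g$ with $\|g-h\|_\infty\le\delta r$.

**Bounding the remaining noise.** We have $\mathbb En_T\lesssim N$. Also $\mathbb E|G_0|\lesssim r\sqrt N=o(r^2N)$, because $m\ge5$.

The terms of $G_1$ vanish outside $T$, and the positive part is $1$-Lipschitz. By Sudakov–Fernique, applied conditionally on the design,
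$$\mathbb EG_1\le\mathbb E\sup_g\sum_{U_k\in T}\xi_k(g-h)(U_k).$$

In the coordinates $y=u'/u_d$, the set $T$ is a cube, and $(g-h)(u)=u_d\,(g-h)(y,1)$. The coordinate hyperplanes cut this cube into $2^m$ subcubes. On each of them $h(y,1)$ is affine, so $(g-h)(y,1)$ is convex and bounded in absolute value by $2\delta r$.

Rescale a subcube to $(0,1)^m$. Divide each coordinate into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. The concentric double of each resulting box lies in the subcube. By (F2) and (F3), a box containing $n'$ design points contributes $\lesssim\delta r(n')^{1-2/m}$ to the conditional expectation.

A box with indices $k_1,\dots,k_m$ has $\mathbb En'\lesssim N2^{-k_1-\dots-k_m}$. By Jensen's inequality,
$$\mathbb EG_1\lesssim\delta r\sum_{k_1,\dots,k_m\ge1}\big(N2^{-k_1-\dots-k_m}\big)^{1-2/m}\lesssim\delta rN^{1-2/m}=\delta r^2N.$$

The right side of (16) is nonnegative, does not depend on the choice of LSE, and has mean $\lesssim(\delta+o(1))r^2N$. By (15) and Markov's inequality, (16) holds with probability at most $C\delta+o(1)$. ∎

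## B CASE STUDY: BINNED LEAST SQUARES

The proof of Theorem 4 exploits the ability of least squares to fit individual observations. Averaging nearby observations first removes this effect.

Let $r=n^{-1/(d+1)}$. Partition $S$ into bins of diameter at most $r$ and measure $\gtrsim r^m$, for example the Voronoi cells of a maximal $r/2$-separated set. On each bin, let $\bar Y$ be the average response in that bin, or zero if the bin is empty. Define
$$\hat K=\arg\min_{L\in\mathcal K}\|\bar Y-h_L\|_2.$$
A minimizing sequence is bounded, by Lemma 2 with $K=\{0\}$, so a minimizer exists by Blaschke's selection theorem. We return $\tilde K=\hat K$ if $\hat K\subset2B$, and $\tilde K=\{0\}$ otherwise.

**Theorem 5 (Minimax Hausdorff rate).** Under Assumption 1, for every $d\ge2$,
$$\inf_{K'}\ \sup_{K\subset B}\ \mathbb E\,d_H(K',K)\asymp n^{-1/(d+1)},$$
where the infimum is over all estimators. The estimator $\tilde K$ attains this rate.

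*Proof.* **Lower bound.** Fix $a\in S$. Let $K_0=B\cap a^\perp$ and $K_1=\operatorname{conv}(K_0\cup\{ra\})$. Both lie in $B$, and their Hausdorff distance is $r$. Their support functions differ by at most $r$, on a spherical cap of measure $O(r^m)$. The Kullback–Leibler divergence is therefore $O(nr^{d+1})=O(1)$. Le Cam's two-point bound gives risk $\gtrsim r$.

**Upper bound.** Since $nr^m=r^{-2}$, every bin receives at least half its expected number of points, except with probability $O(r^{-m}\exp(-c/r^2))$. Condition on a design with this property.

Let $\zeta$ be the function equal on each bin to the average noise in that bin. Since $h$ is $1$-Lipschitz, $\|\bar Y-h-\zeta\|_\infty\le r$. For $e=h_{\hat K}-h$ and $v=h_{\hat K}-h_L$, first-order optimality gives
$$\mu(ev)\le r\,\mu(|v|)+\mu(\zeta v).\tag{17}$$
The process $f\mapsto\mu(\zeta f)$ is centered Gaussian. By Cauchy–Schwarz on each bin, its variance is at most $2\sigma^2\|f\|_2^2/n$. Also $\mathbb E|\zeta(u)|\lesssim r$ for every $u$.

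Fix a level $\varepsilon'$ with $\bar\varepsilon=\min(\varepsilon',1)\ge Ar$. Define $V$, $k_j$, $t$ and $t_j$ as in Appendix A.6, and let
$$\tilde Z_j=|Q_j|^{-1}\sup_{f\in\mathcal V_j}|\mu(\zeta f)|.$$
By Appendix A.4, $\mathcal V_j$ has a supremum-norm $\rho$-net of log-cardinality $\lesssim\rho^{-m/2}$. Bound the maximum over this net by the Gaussian maximal inequality, and the approximation error by $\rho\,\mu(|\zeta|\mathbf 1_{S_j})$. Since $nV\gtrsim r^{-2}$, we get
$$\mathbb E\tilde Z_j\lesssim\frac{\rho^{-m/4}}{\sqrt{nVk_j}}+\rho r\lesssim r\big(\rho^{-m/4}k_j^{-1/2}+\rho\big).$$
Taking $\rho=k_j^{-2/(d+3)}$ gives $\mathbb E\tilde Z_j\lesssim rk_j^{-\kappa}$.

By Gaussian concentration, $\tilde Z_j$ exceeds its mean by at most $C\sqrt{t_j/(nVk_j)}$, except with probability $\exp(-t_j)$. As in Appendix A.6, with probability at least $1-C\exp(-t)$,
$$\tilde Z_j\lesssim\big(r+\sqrt\beta\,\bar\varepsilon\big)k_j^{-\kappa}\qquad\text{for all }j.$$

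On this event, if $\|e\|_\infty\in(\varepsilon'/2,\varepsilon']$, then (17) implies (1) with $\theta\lesssim1/A+\sqrt\beta$. For small $\beta$ and large $A$ this contradicts Theorem 1. Summing over dyadic levels, and counting the levels $\varepsilon'\ge1$ once, we obtain
$$\mathbb P\big(d_H(\hat K,K)>\varepsilon\big)\lesssim\exp(-cn\varepsilon^{d+1})+r^{-m}\exp(-c/r^2),\qquad Ar\le\varepsilon\le1.$$

If $d_H(\hat K,K)\le1$, then $\tilde K=\hat K$. In all cases $d_H(\tilde K,K)\le3$, which also covers the case $Ar>1$. Integrating the tail bound gives $\mathbb E\,d_H(\tilde K,K)\lesssim r$, uniformly over $K\subset B$. ∎
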